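# A Short Proof That Reduction Eases the Refinement of MIN/MAX Rule Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling and Valtorta exhibited a class of *deep* rule bases in which strength refinement is NP-hard, although reduction to a *flat* rule base and refinement of the flat rule base are both polynomial. The class consists of MIN/MAX inference trees with two intermediate propositions, rule strengths 0 or 1, and input uncertainties in [0,1]. We give a short proof of this result, with the original time bounds, whose only outside ingredient is the NP-completeness of Set Splitting. The hardness proof uses a Boolean construction of Pitt and Valiant. Both it and the flat algorithm also cover strengths in [0,1]. The complemented construction shows in one paragraph that complete refinement of flat inference *trees* is NP-hard. If rules may share inputs, complete refinement of flat MIN/MAX rule bases is polynomial.

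**Key Words:** Rule bases with uncertainty, strength refinement, reduction, Set Splitting, computational complexity.

## 1 Introduction

An expert system that mishandles known cases has to be repaired. The least intrusive repair keeps the rules and changes only their numerical strengths. This is *strength refinement*, and it is NP-hard even for shallow rule bases [Valtorta, 1991]. Ginsberg [1988] proposed that a rule base first be *reduced*, that is, rewritten without intermediate propositions.

Ling and Valtorta [1995], cited below as LV, showed that reduction can help in the presence of uncertainty. Their main conclusion (LV, Section 5.1) concerns MIN/MAX trees with two intermediate propositions and strengths 0 or 1. Strength refinement in these trees is NP-hard. Yet a tree with $n$ inputs can be reduced, and the result refined on $q$ cases, in $O(n^2q)$ operations. Their proof combines two hardness theorems quoted from [Valtorta, 1991], a general criterion for reducibility, and an algorithm for flat rule bases.

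This paper proves the same conclusion, as Theorem 5.2, without those results. The simplification comes from asking only *which strengths are positive*. Boolean cases then suffice for hardness, nothing has to force the strengths to particular values, and one argument serves both ranges of strengths. Reduction takes one identity, and the flat algorithm takes one chain of inequalities. The tools are classical: the cases come from Pitt and Valiant [1988], and the algorithm is the greatest-solution method of Sanchez [1976].

Section 2 fixes the model. Sections 3, 4 and 5.1 contain the entire proof of the main theorem. Sections 5.2, 6 and 7 treat LV's further results on probabilistic sum, complete refinement and rule deletion. Section 8 compares the proofs with earlier work, and Section 9 concludes.

## 2 The Model

### 2.1 Deep and Flat Rule Bases

Propositions carry uncertainties in $[0,1]$. Rule strengths lie in a set $B$, which is either $\{0,1\}$ or $[0,1]$. The value of a premise is the minimum of the uncertainties of its conditions. A rule contributes that value times its strength, and a conclusion receives the maximum of the contributions made to it.

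The deep rule bases of LV (Section 4), which we call *two-layer trees*, have the rules

- IF $P_i$ THEN $F$, with strength $a_i$, for $1\le i\le k$;
- IF $Q_j$ THEN $G$, with strength $b_j$, for $1\le j\le l$;
- IF $F,G$ THEN $H$, with strength $r$.

The premises $P_i$ and $Q_j$ are mutually disjoint pairs of inputs, so there are $n=2(k+l)$ inputs. If $u_i$ and $w_j$ are the values of these premises, the output is

$$f=r\cdot\min\Big(\max_i a_iu_i,\ \max_j b_jw_j\Big).\tag{1}$$

Any values $u_i,w_j\in[0,1]$ can be produced by giving the two inputs of each pair the desired value. All our results hold whether $r$ is adjustable or fixed at 1.

In a *flat* rule base, each rule concludes $H$ from a nonempty set of inputs. With strengths $c_h$ and premise values $p_h$, the output is $\max_h c_hp_h$. An empty maximum is 0.

### 2.2 The Refinement Problems

**Definitions.** A *case* gives a rational uncertainty for every input and for the output. It is *satisfied* if the rule base computes that output from those inputs. *Strength refinement* asks for strengths in $B$ with which given rules satisfy given cases. As in LV, the new strengths need not be close to the old ones. *Complete refinement* allows the rules to be chosen too. Hardness statements refer to deciding whether a solution exists.

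A set $A$ *splits* a set $S$ if $S$ meets both $A$ and its complement. We use the following NP-complete problem [Lovász, 1973; Garey and Johnson, 1979, problem SP4].

**Set Splitting.** Given a nonempty family $\mathcal S$ of nonempty subsets of $V=\{1,\dots,m\}$, is there an $A\subseteq V$ that splits every $S\in\mathcal S$?

## 3 Reduction of Two-Layer Trees

**Theorem 3.1.** *A two-layer tree with strengths in $\{0,1\}$ is equivalent, for all input uncertainties in $[0,1]$, to the $kl$ flat rules*

$$\text{IF } P_i,Q_j \text{ THEN } H,\quad\text{with strength } ra_ib_j .$$

**Proof.** MIN distributes over MAX, and $\min(au,bw)=ab\min(u,w)$ for $a,b\in\{0,1\}$. So (1) becomes

$$f=\max_{i,j}\ ra_ib_j\min(u_i,w_j).\qquad\square$$

If some inputs are not asserted at all, let $i$ and $j$ range over the fully asserted premises. Each rule base derives $H$ exactly when both ranges are nonempty, and the same identity applies.

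**Remark.** The restriction to strengths 0 and 1 is also made in LV (Sections 3.2 and 7), and it cannot be dropped. The output $\min(u/2,w)$ vanishes whenever any input does, so a flat equivalent would have the form $c\min(u,w)$. The point $(1,1)$ requires $c=1/2$, while $(1,1/2)$ requires $c=1$.

## 4 Strength Refinement in Two-Layer Trees

**Theorem 4.1.** *Strength refinement in two-layer trees is NP-complete for $B=\{0,1\}$ and NP-hard for $B=[0,1]$, even if the cases contain only the values 0 and 1.*

**Proof.** Given an instance of Set Splitting, take $k=l=m$. For $X\subseteq V$, put $u_i=w_i=1$ when $i\in X$, and $u_i=w_i=0$ otherwise. The output is then

$$f(X)=r\cdot\min\Big(\max_{i\in X}a_i,\ \max_{i\in X}b_i\Big).$$

Use the $m+|\mathcal S|$ cases

$$f(\{i\})=0\quad(i\in V),\qquad\qquad f(S)=1\quad(S\in\mathcal S).\tag{2}$$

If $A$ splits every $S$, let $a$ be the indicator of $A$, let $b$ be the indicator of $V\setminus A$, and let $r=1$. These strengths satisfy (2).

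Conversely, suppose (2) holds. By the cases on the right, $r>0$, and each $S$ contains an $i$ with $a_i>0$ and a $j$ with $b_j>0$. The case $f(\{j\})=0$ then gives $a_j=0$. Hence $A=\{i:a_i>0\}$ splits every $S$.

For $B=\{0,1\}$ the problem is in NP, since the strengths can be guessed and checked. □

**Remark.** The proof uses only that MAX is Boolean OR on $\{0,1\}$ and is positive exactly when some argument is. Probabilistic sum, $x\oplus y=x+y-xy$, has both properties. So this one proof gives the hardness in all three of LV's Theorems 4.1, 4.2 and 4.3.

## 5 Strength Refinement in Flat Rule Bases

### 5.1 MIN and MAX

Consider $s$ flat rules and $q$ cases. In case $t$, let $p_h^t$ be the value of premise $h$ and let $v^t$ be the required output. The algorithm makes every rule as strong as the cases permit.

> 1. For each $h$, let $c_h$ be the largest element of $B$ such that $c_hp_h^t\le v^t$ for all $t$.
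> 2. If $c$ satisfies every case, return $c$. Otherwise report that there is no solution.

Explicitly, $c_h=\min\big(\{1\}\cup\{v^t/p_h^t:p_h^t>0\}\big)$, rounded down when $B=\{0,1\}$.

**Theorem 5.1.** *For $B=\{0,1\}$ or $[0,1]$, this algorithm solves strength refinement in flat MIN/MAX rule bases. Given the premise values, it takes $O(sq)$ arithmetic operations.*

**Proof.** Any solution $d$ has $d_hp_h^t\le v^t$ for all $h$ and $t$, so $d_h\le c_h$. Therefore, in every case,

$$v^t=\max_h d_hp_h^t\ \le\ \max_h c_hp_h^t\ \le\ v^t .$$

Thus $c$ is a solution whenever one exists. Each step examines each pair $(h,t)$ once. □

Every $c_h$ is 0, 1 or a quotient of two given numbers, so the bit complexity is polynomial too. The main theorem now follows.

**Theorem 5.2 (Main theorem; Ling and Valtorta).** *Consider two-layer MIN/MAX trees with $n$ inputs, and $q\ge1$ cases with uncertainties in $[0,1]$.*

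1. *Strength refinement in the tree is NP-complete for $B=\{0,1\}$ and NP-hard for $B=[0,1]$.*
2. *A tree with strengths in $\{0,1\}$ can be reduced to an equivalent flat rule base in $O(n^2)$ operations.*
3. *Strength refinement in that flat rule base takes $O(n^2q)$ operations, for either choice of $B$.*

**Proof.** Part 1 is Theorem 4.1. Theorem 3.1 lists $kl\le n^2$ rules with four conditions each, which gives part 2. Theorem 5.1 applied to these rules gives part 3. □

The proof also locates the difficulty. The tree confines the flat strengths to the product form $c_{ij}=ra_ib_j$, whereas flat refinement chooses them independently. If every $S$ has at least two elements, the flat rules always satisfy (2): take $c_{ij}=1$ for $i\ne j$ and $c_{ii}=0$. The hard part is finding a solution of product form.

### 5.2 Probabilistic Sum

If $\oplus$ replaces MAX, a flat rule base has output $1-\prod_h(1-c_hp_h)$. The following is LV's Theorem 5.2. A short proof is in the Appendix.

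**Theorem 5.3.** *For $B=\{0,1\}$ or $[0,1]$, strength refinement in flat rule bases with probabilistic sum is NP-hard, even when the premises are disjoint.*

## 6 Complete Refinement

Return to MIN and MAX, and let both the number of flat rules and their premises be chosen freely. A flat rule base is an *inference tree* if no input occurs in two premises. LV's proof of their Theorem 6.1 takes solutions to be inference trees, so we make that condition explicit.

**Theorem 6.1.** *For $B=\{0,1\}$ or $[0,1]$, it is NP-hard to decide whether some flat MIN/MAX inference tree satisfies a given set of cases. This holds even for Boolean cases, and whether or not every input must be used.*

Unless P = NP, the tree condition cannot be removed.

**Theorem 6.2.** *For $B=\{0,1\}$ or $[0,1]$, if premises may overlap and the number of rules is unrestricted, complete refinement of flat MIN/MAX rule bases takes polynomial time.*

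Both proofs are in the Appendix.

## 7 Rule Deletion

Suppose the rules of a two-layer tree have fixed weights $\alpha_i,\beta_j,\rho\in[0,1]$ and can only be kept or deleted. Following LV, allow conditions to be scaled, and move the weights into the premises. This replaces $u_i$ by $\rho\alpha_iu_i$ and $w_j$ by $\rho\beta_jw_j$. Deleting rules now amounts to choosing $a_i,b_j,r\in\{0,1\}$ in (1).

The proofs of Theorems 3.1 and 5.1 do not depend on how the premise values were obtained. Hence reduction followed by deletion of flat rules takes $O(n^2q)$ operations. Deletion in the tree itself is NP-hard by Theorem 4.1, already when all weights are 1.

## 8 Related Work

The main theorem is due to Ling and Valtorta [1991, 1995], and its hardness part to Valtorta [1991]. The proofs in the latter paper were not available to me, so the comparisons below are with LV.

The closest earlier argument is that of Pitt and Valiant [1988]. They showed that fitting a two-term DNF formula to Boolean examples is NP-hard, and that the obstacle disappears on passing to the larger class of 2-CNF formulas. The cases (3) in the Appendix are their Set Splitting examples, and (2) is the De Morgan dual. Blum and Rivest [1992] used similar examples for small neural networks. What is added here is the observation that these examples need no modification for real strengths, for probabilistic sum, or for an unrestricted number of disjoint rules.

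The saving is easiest to measure for Theorem 6.1. For a formula with $m$ variables and $e$ clauses, LV use $2m+2$ inputs, $4m+e+4$ cases with four uncertainty levels, and four lemmas. For $m$ points and $e$ sets, the proof below uses $m$ inputs, $m+e$ Boolean cases, and no lemma. The proof of Theorem 5.3 keeps LV's reduction but tests at the levels $1$ and $1/2$, which removes the polynomial elimination.

Theorem 5.1 is the greatest-solution principle for fuzzy relational equations [Sanchez, 1976] and max-algebra [Cuninghame-Green, 1979]. LV's algorithm uses the same quotients. Maximizing within $B$ settles two details in it: strengths are capped at 1, and for $B=\{0,1\}$ fractional values are rounded down rather than rejected. For example, the single case $p=(1,1/2)$, $v=1/2$ has quotients $(1/2,1)$ but has the Boolean solution $(0,1)$. The level sets used for Theorem 6.2 are familiar from the fitting of Sugeno integrals; for that problem see [Rico et al., 2005; Baaj, 2024].

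LV's general criterion for reducibility (their Theorem 3.1) is neither used nor reproved here. Its sufficiency half needs an additional hypothesis. On $[0,1]$, take product as combinator, MAX as integrator, and the carry-over $x\triangleright r=x(1+r)/2$. Their three identities hold. However, a chain of two rules of strength 0 sends input 1 to $1/4$, while any flat rule sends it to at least $1/2$.

## 9 Conclusions

For two-layer MIN/MAX trees with strengths 0 or 1, the benefit of reduction rests on three facts. Refining the tree includes the problem of finding two disjoint sets that each meet every member of a family. Distributivity flattens the tree. In the flat rule base, each strength can be maximized separately. Requiring flat premises to be disjoint brings back the first problem, which explains why complete refinement of inference trees is hard.

## 10 Appendix

**Proof of Theorem 5.3.** Positive One-in-Three Satisfiability is NP-complete [Schaefer, 1978; Garey and Johnson, 1979, problem LO4]. It asks, given three-element subsets of $V$, whether some $A\subseteq V$ meets each of them in exactly one point.

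Take one rule for each $i\in V$, with disjoint premises. For each triple $S$ and each $z\in\{1,1/2\}$, form a case with premise values $z$ on $S$ and 0 elsewhere, and with output $z$. The two cases for $S$ say that

$$\prod_{i\in S}(1-c_i)=0,\qquad\prod_{i\in S}(1-c_i/2)=1/2 .$$

The first holds exactly when one of the three strengths is 1. Given that, the second holds exactly when the other two are 0. So a solution yields the set $A=\{i:c_i=1\}$, and the indicator of any suitable $A$ is a solution. □

**Proof of Theorem 6.1.** Given an instance of Set Splitting, use $V$ as the set of inputs. Let $g(X)$ be the output when the inputs in $X$ are 0 and the others are 1. Thus $g(X)$ is the largest strength of a rule whose premise misses $X$. Use the cases

$$g(\{i\})=1\quad(i\in V),\qquad\qquad g(S)=0\quad(S\in\mathcal S).\tag{3}$$

If $A$ splits every $S$, the two rules of strength 1 with premises $A$ and $V\setminus A$ satisfy (3) and use every input once.

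Conversely, suppose an inference tree satisfies (3). Since $g(\{1\})=1$, it has a rule of strength 1, with premise $A$, say. Choose $i\in A$. Since $g(\{i\})=1$, some rule of strength 1 has a premise $A'$ that misses $i$. This is a different rule, so $A'$ is disjoint from $A$. Every $S$ meets both $A$ and $A'$, because $g(S)=0$. Hence $A$ splits every $S$. □

**Proof of Theorem 6.2.** Let case $t$ have inputs $x_1^t,\dots,x_n^t$ and output $v^t$. Define the level sets

$$L_{t,i}=\{j:x_j^t\ge x_i^t\}.$$

Suppose some flat rule base satisfies all the cases. For each $t$ with $v^t>0$, choose a rule that contributes $v^t$ in case $t$. Let $R$ be its premise, and let $i\in R$ minimize $x_i^t$. Then $R\subseteq L_{t,i}$. A copy of the rule with premise $L_{t,i}$ still contributes $v^t$ in case $t$, and in no case does it contribute more than the original rule. These copies alone therefore satisfy all the cases.

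So a solution exists exactly when one exists with premises among the at most $nq$ level sets. Unused level sets can be given strength 0, and among rules with the same premise only the strongest matters. It therefore suffices to apply Theorem 5.1 with one rule for each level set. □
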